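# Optimal Sample Complexity of Differential Analysis for Networks that Obey Conservation Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network governed by a conservation law, a linear balance equation ties the node potentials to the injected flows. We study the estimation of the difference between two such networks on $p$ nodes from $n$ potential samples of each. Cheng, Rayas, Anguluri and Dasarathy gave an element-wise error bound of order $\sqrt{p\log p/n}$ for $n\gtrsim pd^2\log p$, where $d$ is the degree of the difference, and asked whether the factor $p$ can be removed. For Laplacians of bounded weighted degree with uncorrelated injections, we attain the optimal error $\sqrt{\log p/n}$ as soon as $n\gtrsim\log p$, assuming only bounded fourth moments. For arbitrary networks and injection covariances with sub-Gaussian injections, we attain the same error as soon as $n\gtrsim p$, with no dependence on any condition number. Neither result needs sparsity or irrepresentability. Lower bounds show that the rate is optimal and that the condition $n\gtrsim p$ in the second result cannot be relaxed, even when a single edge changes.

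## 1 Introduction

Let $X\in\mathbb R^p$ be the flows injected at the nodes of a network and $Y\in\mathbb R^p$ the node potentials. A conservation law, such as Kirchhoff's, imposes the *balance equation* $B^*Y=X$, where the positive definite matrix $B^*$ encodes the graph [3]. *Differential network analysis* asks for the change $\Delta^*=B_2^*-B_1^*$ between two such systems, given samples of their potentials.

Rayas et al. [2] proposed to insert square roots of sample covariances into the penalized D-trace loss of [4]. Cheng et al. [1] analyzed this estimator under an irrepresentability condition. Their guarantee needs $n\gtrsim pd^2\log p$, their simulations suggest $d^2\log p$, and they leave this gap open. We know of no later improvement. We determine the optimal orders, using two new estimators.

| Setting | Sample size | Element-wise error |
|---|---|---|
| [1], sub-Gaussian tails | $pd^2\log p$ | $\sqrt{p\log p/n}$ |
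| [1], $4m$ moments, $\eta>2$ | $d^2p^{1+\eta/m}$ | $\sqrt{p^{1+\eta/m}/n}$ |
| Theorem 1: Laplacians, uncorrelated injections, four moments | $\log p$ | $\sqrt{\log p/n}$ |
| Theorem 2: all networks and covariances, sub-Gaussian injections | $p$ | $\sqrt{\log p/n}$ |

Section 4 makes the constants precise. Theorem 3 shows that the last two rows are optimal.

Our first estimator minimizes quadratic forms over an element-wise confidence box for the covariance. This box appears in the dual of the graphical lasso [5], and dimension-free element-wise bounds for the matrix *inverse* are known from [6]. Our new ingredient is a dimension-free bound on the derivative of the inverse *square root* at a squared inverse Laplacian.

Our second estimator removes the bias of sample resolvents by reweighting the observations. The form of the weights is due to Niu et al. [7], who, building on [8], subsample a known matrix using its leverage scores. Here the population leverages are unknown, and we learn the weights from the same sample. General bias reduction methods [9, 10] also give root-$n$ estimates of smooth covariance functionals. For precision matrix functionals, [10] requires $p\log^2(en)=o(n)$ under four moments. Lu [11] integrates calibrated resolvents in proportional dimension, for regression with independent whitened coordinates and bounded spectra. Theorem 2 needs no extra logarithm, no independence of coordinates and no spectral bound.

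## 2 Preliminaries and Background

Let $p\ge2$ and fix $\eta>2$. For $i=1,2$, let $B_i^*\succ0$, and let $X_i$ be centered with known covariance $\Sigma_{X_i}\succ0$. We observe $n$ copies of each $Y_i=(B_i^*)^{-1}X_i$, all independent. Put
$$M_i=\Sigma_{X_i}^{1/2},\qquad A_i=M_i^{-1}B_i^*M_i^{-1},\qquad \widetilde Y_i=M_iY_i,\qquad \Psi_i^*=(B_i^*)^{-1}.$$
Then $\Sigma_i:=\operatorname{Cov}\widetilde Y_i=A_i^{-2}$ and $B_i^*=M_i\Sigma_i^{-1/2}M_i$. We call $B\succ0$ a *Laplacian* if its off-diagonal entries are nonpositive and its row sums are nonnegative. In that case $B_{jj}$ is the *weighted degree* of node $j$.

Let $S$ be the support of $\Delta^*$, let $s=|S|$, and let $d$ be the largest number of nonzeros in a row of $\Delta^*$. We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_{1,\infty}$ for the largest absolute row sum, and $|\cdot|$ for the Euclidean norm.

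With $\Gamma^*=\frac12(\Psi_1^*\otimes\Psi_2^*+\Psi_2^*\otimes\Psi_1^*)$, the analysis in [1] assumes
$$\max_{e\notin S}\|\Gamma^*_{e,S}(\Gamma^*_{S,S})^{-1}\|_1\le1-\alpha. \tag{1}$$
Its constants depend on $\alpha$, $\kappa_\Gamma=\|(\Gamma^*_{S,S})^{-1}\|_{1,\infty}$, $\|\Psi_i^*\|_\infty$, $\|M_i^{-1}\|_\infty$, $\|\Sigma_i\|_\infty$ and the tails.

The square root of the sample covariance $\widetilde S$ cannot be accurate element-wise when $n\ll p$. Indeed, $\operatorname{tr}\widetilde S^{1/2}\le(n\operatorname{tr}\widetilde S)^{1/2}$, so for identity covariance $\mathbb E\|\widetilde S^{1/2}-I\|_\infty\ge1-\sqrt{n/p}$. We therefore construct different estimates $\widehat B_i$ and threshold their difference:
$$\check\Delta=\widehat B_2-\widehat B_1,\qquad \widehat\Delta_{jk}=\check\Delta_{jk}\,\mathbf 1\{|\check\Delta_{jk}|>\tau_{jk}\}. \tag{2}$$
When treating one network we drop the index $i$ and write $y_1,\dots,y_n$ for the samples of $\widetilde Y$.

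**The profile estimator.** Given a pilot $\widehat\Sigma$ and a radius $\delta$, let
$$\phi(u)=\inf\{u^\top MV^{-1/2}Mu:\ V\succ0,\ \|V-\widehat\Sigma\|_\infty\le\delta\},\qquad \widehat B_{jk}=\frac{\phi(e_j+e_k)-\phi(e_j-e_k)}4. \tag{3}$$
Set $\phi=0$ if no $V$ is feasible. The program is convex because $V\mapsto V^{-1/2}$ is operator convex.

**The reweighted estimator.** For $t>0$ and $w\in[1,3/2]^n$, define
$$\ell_k(w,t)=\frac1n y_k^\top\Big(tI+\frac1n\sum_{l\ne k}w_ly_ly_l^\top\Big)^{-1}y_k,\qquad T_t(w)_k=\frac1{1-\min\{\ell_k(w,t),1/3\}}.$$
The map $T_t$ is a $\frac12$-contraction of $[1,3/2]^n$ in the metric $\operatorname{dist}(w,w')=\max_k|\log(w_k/w_k')|$. To see this, note that passing from $w$ to $w'$ changes each $\ell_k$ by a factor of at most $e^{\operatorname{dist}(w,w')}$, and that $z\mapsto-\log(1-\min\{e^z,1/3\})$ is $\frac12$-Lipschitz.

Let $\widehat w(t)$ be the unique fixed point, and put $\widehat R(t)=(tI+\frac1n\sum_k\widehat w_k(t)y_ky_k^\top)^{-1}$. Set
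$$\widehat B=M\Big[\int_0^\infty\widehat R(t)\frac{dt}{\pi\sqrt t}\Big]M,\qquad \widehat\Psi=M^{-1}\Big[\int_0^\infty(I-t\widehat R(t))\frac{dt}{\pi\sqrt t}\Big]M^{-1}. \tag{4}$$
If the samples do not span $\mathbb R^p$, set both to zero. With $(\Sigma+tI)^{-1}$ in place of $\widehat R(t)$, these formulas return $B^*$ and $\Psi^*$ exactly.

## 3 Tail Conditions

**Definition 1 (Fourth moments).** The potentials have moment parameter $\nu$ if $\mathbb E(\widetilde Y_i)_j^4\le\nu^2$ for all $i,j$.

This covers both the sub-Gaussian and the polynomial tails of [1]. Under Definition 1 we put
$$b=\lceil8\eta\log p\rceil,\qquad \delta=\nu\sqrt{8b/n}\le9\nu\sqrt{\eta\log p/n}. \tag{5}$$
The pilot $\widehat\Sigma$ is the standard median of means: the entry-wise median of the second-moment matrices of $b$ disjoint blocks of $\lfloor n/b\rfloor$ samples.

**Definition 2 (Sub-Gaussian injections).** The injections are $\sigma$-sub-Gaussian if $\mathbb E\exp(u^\top M_i^{-1}X_i)\le\exp(\sigma^2|u|^2/2)$ for all $u$ and $i$.

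Necessarily $\sigma\ge1$, and the Gaussian model of [1] has $\sigma=1$. The coordinates may be dependent. This condition is stronger than the coordinate-wise one in [1], since it concerns all directions.

## 4 Statement of Main Results

The first theorem holds for any pair of networks, in terms of the quantity
$$\kappa_i=\max_j\int_0^\infty\|A_i^2e^{-tA_i}M_ie_j\|_1^2\,dt.$$
Part (c) shows that for Laplacians this quantity does not grow with $p$.

**Theorem 1.** Assume Definition 1, $n\ge\lceil8\eta\log p\rceil$ and $\kappa\ge\max\{\kappa_1,\kappa_2\}$. Use the profile estimator with $\tau_{jk}=4\kappa\delta$. With probability at least $1-2/p^{\eta-2}$:

(a) $\widehat\Delta_{S^c}=0$;

(b) $\|\widehat\Delta-\Delta^*\|_\infty\le72\,\kappa\nu\sqrt{\eta\log p/n}$.

Moreover:

(c) If the $B_i^*$ are Laplacians with weighted degrees at most $D$, and the $\Sigma_{X_i}$ are diagonal with diagonal entries in $[1/\omega,\omega]$, one may take $\kappa=12\omega^6D^3$.

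The networks and their difference may all be dense, and no eigenvalue condition is imposed beyond Definition 1. Hubs of arbitrarily large degree can also be allowed, at a slower rate that is still logarithmic in $p$.

**Proposition 1.** In the setting of Theorem 1(c), drop the global bound on the degrees. With probability at least $1-2/p^{\eta-2}$, for every $D$ and all nodes $j,k$ of weighted degree at most $D$ in both networks,
$$|\check\Delta_{jk}-\Delta^*_{jk}|\le C_\omega D^2\sqrt{\delta\log\big(e+1/(D^2\delta)\big)},$$
where $C_\omega$ depends only on $\omega$.

The second theorem makes no structural assumption. Put $D_j=(B_1^*+B_2^*)_{jj}$ and $\widehat D_j=(\widehat B_1+\widehat B_2)_{jj}$.

**Theorem 2.** Assume Definition 2. There are $C_0,C_1$, depending only on $\sigma$ and $\eta$, with the following property. Let $n\ge C_0p$ and $\rho_n=C_1\sqrt{\log p/n}$. Use the reweighted estimator with $\tau_{jk}=2\rho_n(\widehat D_j\widehat D_k)^{1/2}$. With probability at least $1-1/p^{\eta-2}$:

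(a) $\widehat\Delta_{S^c}=0$;

(b) $|\widehat\Delta_{jk}-\Delta^*_{jk}|\le4\rho_n\sqrt{D_jD_k}$ for all $(j,k)\in S$;

(c) $\|\widehat\Psi_i-\Psi_i^*\|_\infty\le\rho_n\|\Psi_i^*\|_\infty$ for $i=1,2$.

The error in (b) involves only the diagonal entries at nodes touched by the change. Part (c) is the counterpart of the noise bound in [1, Lemma 4], without the factor $\sqrt p$.

**Corollary 1.** On the event of Theorem 1 or Theorem 2, let $\varepsilon$ be the largest bound in part (b). Then
$$\|\widehat\Delta-\Delta^*\|_F\le\sqrt s\,\varepsilon,\qquad\|\widehat\Delta-\Delta^*\|_{op}\le\min\{\sqrt s,d\}\,\varepsilon.$$
If every nonzero entry of $\Delta^*$ exceeds $\varepsilon$ in magnitude, then $\widehat\Delta$ has exactly the signed support of $\Delta^*$.

*Proof.* The error matrix is symmetric, supported on $S$, and bounded entry-wise by $\varepsilon$. Its operator norm is at most both its Frobenius norm and its largest absolute row sum. ∎

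For the lower bounds, consider families of Gaussian instances that share the same known pair $(\Sigma_{X_1},\Sigma_{X_2})$. Call such a family *$\beta$-hard* if:

- one member has $\Delta^*=0$;
- in every other member, $\Delta^*$ is supported on a $2\times2$ principal block, whose entries have magnitude at least $\beta$;
- every test of $\Delta^*=0$ errs with probability at least $3/8$ on some member.

For any estimator, some member of a $\beta$-hard family forces an element-wise error of at least $\beta/2$ with probability at least $3/8$. Support recovery fails in the same sense.

**Theorem 3.** There are absolute constants $c,p_0>0$ such that, for $p\ge p_0$ and $n\ge1$, a $\beta$-hard family exists in each of the following cases. In all four, the $\Sigma_{X_i}$ are diagonal and $(B_i^*)_{jj}\le3$.

(a) $\beta=c\min\{1,\sqrt{\log p/n}\}$, with Laplacian $B_i^*$, $\Sigma_{X_i}=I$ and $\nu=\sqrt3$.

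(b) $\beta=c\min\{1,\sqrt{p\log p}/n\}$, with Laplacian $B_i^*$.

(c) $\beta$ is as in (b), the $B_i^*$ have nonpositive off-diagonal entries and spectra in $[1/2,3]$, and $I\preceq\Sigma_{X_i}\preceq2I$. Condition (1) holds with $\alpha=1/2$, and $\kappa_\Gamma\le18$.

(d) $\beta=1/5$, with positive definite $B_i^*$, provided $n\le p/30$.

Consequently, the number of samples needed for a small element-wise error $\varepsilon$ is
$$\Theta(\varepsilon^{-2}\log p)\qquad\text{and}\qquad\Theta(p+\varepsilon^{-2}\log p).$$
The first order is for the class of Theorem 1(c), with fixed $D\ge3$, $\omega\ge1$ and $\nu\ge\sqrt3$. The second is for all Gaussian instances with $(B_i^*)_{jj}\le3$.

By (b), the rate of Theorem 2 is unattainable for $\log p\ll n\ll p$, even among Laplacians. In that family the injection variances are very unequal, so there is no conflict with Theorem 1. By (c), bounding all the constants of [1] does not by itself permit a $d^2\log p$ sample complexity: with $d=2$, order $\sqrt{p\log p}$ samples can be necessary. Some further property, such as the diagonal dominance used in Theorem 1(c), is indispensable.

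## 5 Proof Outline and Supporting Lemmas

The true covariance is feasible in (3) with high probability, which bounds $\phi$ from above. Convexity bounds $\phi$ from below by a tangent plane, so no second-order remainder needs to be controlled. For Theorem 2 we bound moments of the resolvent error at each $t$ and then integrate. Appendix A completes the proofs.

### 5.1 Square Root Perturbation Bounds

**Lemma 1 (Tangent inequality).** For all $A,V\succ0$,
$$V^{-1/2}\succeq A-\int_0^\infty A^2e^{-tA}(V-A^{-2})A^2e^{-tA}\,dt.$$

*Proof.* Let $E=V-A^{-2}$ and $R=(A^{-2}+xI)^{-1}$. Then
$$(V+xI)^{-1}=R-RER+RE(V+xI)^{-1}ER\succeq R-RER.$$
Integrate against $dx/(\pi\sqrt x)$. In an eigenbasis of $A$, the entry of $E$ belonging to eigenvalues $a,a'$ is multiplied by
$$\int_0^\infty\frac{dx}{\pi\sqrt x\,(a^{-2}+x)(a'^{-2}+x)}=\frac{a^2a'^2}{a+a'}=\int_0^\infty a^2a'^2e^{-t(a+a')}dt.\qquad∎$$

**Lemma 2 (Smoothing).** If $\|P\|_{1,\infty}\le1$ and $Q=I-P$, then for $x>0$,
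$$\|Qe^{-xQ}\|_{1,\infty}\le\min\{2,x^{-1/2}\},\qquad\|Q^2e^{-xQ}\|_{1,\infty}\le\min\{4,\sqrt2/x\}.$$

*Proof.* We use the classical Poisson representation $e^{-xQ}=\sum_k\pi_k(x)P^k$, where $\pi_k(x)=e^{-x}x^k/k!$. This matrix has norm at most one, which gives the constant bounds. For the others, differentiate in $x$:
$$\pi_k'=\pi_k\frac{k-x}x,\qquad\pi_k''=\pi_k\frac{(k-x)^2-k}{x^2}.$$
A Poisson variable $K$ of mean $x$ satisfies $\mathbb E(K-x)^2=x$ and $\mathbb E((K-x)^2-K)^2=2x^2$. By Cauchy–Schwarz, $\sum_k|\pi_k'|\le x^{-1/2}$ and $\sum_k|\pi_k''|\le\sqrt2/x$. ∎

**Lemma 3 (Dimension-free derivative).** Let $H=\Sigma_X^{-1}B^*$. If $\|I-H/\theta\|_{1,\infty}\le1$ for some $\theta>0$, then for every $j$,
$$\int_0^\infty\|A^2e^{-tA}Me_j\|_1^2dt\le12\,\theta^3\,\|\Sigma_X\|_{1,\infty}^2\|M^{-1}\|_{1,\infty}^2.$$

*Proof.* Since $H=M^{-1}AM$, the vector in question is the transposed $j$th row of
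$$MA^2e^{-tA}=\Sigma_XH^2e^{-tH}M^{-1}.$$
Apply Lemma 2 with $Q=H/\theta$ and $x=\theta t$, and use $\int_0^\infty\min\{4,\sqrt2/x\}^2dx=8\sqrt2<12$. ∎

Lemma 3 also covers signed networks and correlated injections, whenever $H$ is row diagonally dominant with positive diagonal.

### 5.2 Control of the Noise

**Lemma 4 (Pilot).** Under Definition 1 and for $n\ge b$, we have $\mathbb P(\|\widehat\Sigma-\Sigma\|_\infty>\delta)\le p^{2-\eta}$.

*Proof.* Each block has at least $n/(2b)$ samples. By Chebyshev's inequality, it misses a given entry by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, half or more of the blocks do so with probability at most $e^{-b/8}\le p^{-\eta}$. Sum over the entries. ∎

**Lemma 5 (Central Lemma).** Assume Definition 2. Put $q=\eta\log p+4$ and $L_t=\Sigma^{1/2}(\Sigma+tI)^{-1}$. There are $C_0,C,c>0$, depending only on $\sigma$ and $\eta$, such that the following holds for $n\ge C_0p$. There is an event $\mathcal E$ of probability at least $1-e^{-cn}$ on which the samples span $\mathbb R^p$, and for all $t>0$ and $x,y\in\mathbb R^p$,
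$$\big\|\mathbf 1_{\mathcal E}\,x^\top\big(\widehat R(t)-(\Sigma+tI)^{-1}\big)y\big\|_{L^q}\le C\sqrt{\frac{\log p}n}\;|L_tx|\,|L_ty|.$$

The proof is in Appendix A.1. The factors $L_t$ are what keep condition numbers out of Theorem 2.

## 6 Examples

The synthetic networks of [1] have the form $I+L$, with $L$ a graph Laplacian. Suppose both networks have this form and the injections are standard Gaussian. Then $\Sigma_i\preceq I$, so we may take $\nu=\sqrt3$ and $\omega=1$.

On grids and other graphs of bounded weighted degree, Theorem 1 and Corollary 1 recover all changes of size at least $\beta\le1$ from $O(\beta^{-2}\log p)$ samples, however many changes there are. The same holds for complete graphs with weights of order $1/p$.

Scale-free graphs have growing hubs. There, Proposition 1 estimates the changes among nodes of bounded degree to any fixed accuracy from $O(\log p)$ samples. Theorem 2 covers the hubs as well once $n\ge C_0p$.

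## 7 Discussion and Future Work

Logarithmic sample complexity, as suggested by the experiments in [1], holds for Laplacians of bounded weighted degree with uncorrelated injections of comparable variance and potentials with bounded fourth moments. In general the dimension is unavoidable, but it enters the sample complexity additively.

Our upper bounds concern new estimators, and we do not determine the exact rate of the original D-trace estimator. We also leave open the minimax rate for well-conditioned Laplacians with strongly correlated injections when $n<p$, where Lemma 3 need not apply.

## A Appendix

### A.1 Proof of Lemma 5

Constants $C,c$ depend only on $\sigma$ and $\eta$. We choose $C_0$ last, so both $n/p$ and $n$ may be assumed large. Write $y_k=\Sigma^{1/2}\xi_k$, where the $\xi_k$ are independent copies of $M^{-1}X$. Put $\epsilon=1/(48\sigma^2)$ and $r_0=(\eta+4)\log n\ge q$.

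We use two published results. First, by [12, Theorem 4.6.1], for every sample size $n$ and every $x\ge0$, with probability at least $1-2e^{-x}$,
$$\Big\|\frac1n\sum_k\xi_k\xi_k^\top-I\Big\|_{op}\le C\Big(\sqrt{\frac{p+x}n}+\frac{p+x}n\Big).$$
The case of a single sample gives $\||\xi_1|^2\|_{L^r}\le C(p+r)$. It also follows that the event
$$\mathcal E=\Big\{\max_k|\xi_k|^2\le\epsilon n,\quad\Big\|\frac1n\sum_k\xi_k\xi_k^\top-I\Big\|_{op}\le\epsilon\Big\}$$
has probability at least $1-e^{-cn}$.

Second, by [13, Theorem 4.1], real martingale differences $d_k$ satisfy, for $r\ge2$ and an absolute constant $C$,
$$\Big\|\sum_kd_k\Big\|_{L^r}\le C\sqrt r\,\Big\|\sum_k\mathbb E_{k-1}d_k^2\Big\|_{L^{r/2}}^{1/2}+Cr\big\|\max_k|d_k|\big\|_{L^r}. \tag{6}$$

**Step 1: resolvent identities.** Fix $t>0$ and let $G=\Sigma(\Sigma+tI)^{-1}$, so that $0\prec G\prec I$. For symmetric $E\succeq-I$, define $N(E)=(I+GE)^{-1}$ and the symmetric matrix $F(E)=EN(E)$. The Woodbury formula and direct multiplication give
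$$\big(tI+\Sigma^{1/2}(I+E)\Sigma^{1/2}\big)^{-1}=(\Sigma+tI)^{-1}-L_tF(E)L_t, \tag{7}$$
$$F(E)-F(E')=N(E')^\top(E-E')N(E), \tag{8}$$
$$N=I-GF=I-NGE,\qquad NG=G^{1/2}(I+G^{1/2}EG^{1/2})^{-1}G^{1/2}\succeq0. \tag{9}$$
Let $\widehat E=\frac1n\sum_k\widehat w_k(t)\xi_k\xi_k^\top-I$. By (7), it suffices to prove that for all unit vectors $u,v$,
$$\|\mathbf 1_{\mathcal E}\,u^\top F(\widehat E)v\|_{L^q}\le C\sqrt{\log p/n}. \tag{10}$$

**Step 2: oracle weights.** Define
$$a_k=\frac{\xi_k^\top G\xi_k}n,\qquad\chi_k=\mathbf 1\{|\xi_k|^2\le\epsilon n\},\qquad w_k^\circ=\frac{\chi_k}{1-a_k},$$
with $w_k^\circ=0$ when $\chi_k=0$. Let
$$E_0=\frac1n\sum_kw_k^\circ\xi_k\xi_k^\top-\Big(1-\frac1n\Big)I,\qquad E_k=E_0-\frac{w_k^\circ}n\xi_k\xi_k^\top\quad(1\le k\le n).$$
Write $N_k=N(E_k)$ and $F_k=F(E_k)$ for $0\le k\le n$. For $k\ge1$, these matrices are independent of $\xi_k$.

On $\mathcal E$ we have $\|E_k\|_{op}\le4\epsilon+1/n\le1/4$, and hence $\|N_k\|_{op}\le2$. On the whole sample space, $I+G^{1/2}E_kG^{1/2}\succeq I/n$ and $\|E_k\|_{op}\le n$, so (9) gives $\|N_k\|_{op}\le2n^2$. Therefore
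$$\big\|\|N_k\|_{op}\big\|_{L^{2r_0}}\le2+2n^2e^{-cn/(2r_0)}\le3. \tag{11}$$

For $k\ge1$ put $l_k=\xi_k^\top N_kG\xi_k/n\ge0$. The identity $N_0^{-1}=N_k^{-1}+w_k^\circ G\xi_k\xi_k^\top/n$ and (9) yield
$$\xi_k^\top N_0=\frac{\xi_k^\top N_k}{1+w_k^\circ l_k},\qquad l_k-a_k=-\frac1n(G\xi_k)^\top F_k(G\xi_k). \tag{12}$$

**Step 3: fluctuations.** Let $4\le r\le r_0$ and $Z_k=u^\top(F_0-F_k)v$. By (8) and (12),
$$|Z_k|\le\frac2n|\xi_k^\top N_ku|\,|\xi_k^\top N_kv|.$$
Conditionally on the other samples, $Z_k$ thus has $L^r$ norm at most $Cr\|N_k\|_{op}^2/n$ and second moment at most $C\|N_k\|_{op}^4/n^2$. By (11), $\|Z_k\|_{L^r}\le Cr/n$.

Let $\mathbb E_k$ denote conditioning on $\xi_1,\dots,\xi_k$. The Doob martingale of $u^\top F_0v$ has differences $d_k=(\mathbb E_k-\mathbb E_{k-1})Z_k$. Jensen's inequality and (11) give
$$\Big\|\sum_k\mathbb E_{k-1}d_k^2\Big\|_{L^{r/2}}\le\frac Cn,\qquad\big\|\max_k|d_k|\big\|_{L^r}\le n^{1/r}\frac{Cr}n.$$
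Since $r^2n^{-3/4}\le C\sqrt{r/n}$, inequality (6) and the bound on $Z_k$ imply
$$\|u^\top(F_k-\mathbb EF_0)v\|_{L^r}\le C\sqrt{r/n}\qquad(0\le k\le n). \tag{13}$$

**Step 4: bias.** Let $\beta_0=\|\mathbb EF_0\|_{op}$, which is finite, and let $\vartheta=w_1^\circ/(1+w_1^\circ l_1)$. Expand $F_0=E_0N_0$ and use (12), exchangeability, $\mathbb E[\xi_1\xi_1^\top N_1]=\mathbb EN_1$ and $N_1-N_0=G(F_0-F_1)$. This gives
$$\mathbb EF_0=\mathbb E[(\vartheta-1)\xi_1\xi_1^\top N_1]+G\,\mathbb E(F_0-F_1)+\frac1n\mathbb EN_0.$$
The last two terms have operator norm at most $C/n$.

When $\chi_1=1$, we have $\vartheta=1/(1+l_1-a_1)$, with denominator at least $1/2$. Hence
$$|\vartheta-1|\le(1-\chi_1)+2\chi_1|l_1-a_1|.$$
Conditioning on $\xi_1$ in (12) and applying (13) with $r=4$ gives
$$\|\chi_1(l_1-a_1)\|_{L^2}\le\epsilon(\beta_0+Cn^{-1/2}).$$
Definition 2 implies $\mathbb E(u^\top\xi_1)^4\le16\sigma^4$. Together with (11), this gives $\|(u^\top\xi_1)(\xi_1^\top N_1v)\|_{L^2}\le12\sigma^2$. By Cauchy–Schwarz and $\mathbb P(\chi_1=0)\le e^{-cn}$,
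$$\beta_0\le24\sigma^2\epsilon\beta_0+Cn^{-1/2}=\tfrac12\beta_0+Cn^{-1/2}.$$
Thus $\beta_0\le Cn^{-1/2}$, and (13) becomes
$$\|u^\top F_kv\|_{L^r}\le C\sqrt{r/n}\qquad(0\le k\le n,\ 4\le r\le r_0). \tag{14}$$

**Step 5: learned weights.** Let $\zeta=\max_k|l_k-a_k|+1/n$. Conditioning on $\xi_k$ in (12) and using (14),
$$\|\zeta\|_{L^{r_0}}\le Cn^{1/r_0}\,\frac{p+r_0}n\sqrt{\frac{r_0}n}+\frac1n\le C\sqrt{\frac{\log p}n}. \tag{15}$$
The last step uses $p\sqrt{\log n}/n\le\sqrt{\log p}$, which holds for $n\ge p\ge2$.

Now work on $\mathcal E$, where $w^\circ\in[1,3/2]^n$. By (7),
$$\ell_k(w^\circ,t)=a_k-\frac1n(G\xi_k)^\top F(E_k-I/n)(G\xi_k).$$
By (8), $\|F(E_k-I/n)-F_k\|_{op}\le4/n$. Therefore $|\ell_k(w^\circ,t)-a_k|\le\zeta$.

The function $x\mapsto-\log(1-\min\{x,1/3\})$ is $\frac32$-Lipschitz on $[0,\infty)$ and maps $a_k$ to $\log w_k^\circ$. Hence $\operatorname{dist}(T_tw^\circ,w^\circ)\le\frac32\zeta$, and the contraction property gives $\operatorname{dist}(\widehat w(t),w^\circ)\le3\zeta$. It follows that $\|\widehat E-E_0\|_{op}\le C\zeta$.

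Finally, $\widehat w(t)\in[1,3/2]^n$ implies $\|\widehat E\|_{op}\le2/3$, so $\|N(\widehat E)\|_{op}\le3$. By (8), $\|F(\widehat E)-F_0\|_{op}\le C\zeta$. Combining this with (15) and with (14) at $r=q$ proves (10). ∎

### A.2 Proofs of the Upper Bounds

We use one elementary fact about (2). If $|\check\Delta_{jk}-\Delta^*_{jk}|\le a\le\tau_{jk}$, then $|\widehat\Delta_{jk}-\Delta^*_{jk}|\le a+\tau_{jk}$, and $\widehat\Delta_{jk}=0$ whenever $\Delta^*_{jk}=0$.

#### A.2.1 Theorem 1

By Lemma 4, with probability at least $1-2p^{2-\eta}$, both networks satisfy $\|\widehat\Sigma-\Sigma\|_\infty\le\delta$. Then $\Sigma$ is feasible in (3), and every feasible $V$ has $\|V-\Sigma\|_\infty\le2\delta$. For $u=e_j\pm e_k$, Lemma 1 gives
$$0\le u^\top B^*u-\phi(u)\le2\delta\int_0^\infty\|A^2e^{-tA}Mu\|_1^2dt\le8\kappa\delta.$$
By polarization, $\|\widehat B-B^*\|_\infty\le2\kappa\delta$. Hence $\|\check\Delta-\Delta^*\|_\infty\le4\kappa\delta$. Thresholding and (5) give (a) and (b).

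In case (c), $H=\Sigma_X^{-1}B^*$ is row diagonally dominant, with diagonal entries in $(0,\omega D]$. Thus $\|I-H/(\omega D)\|_{1,\infty}\le1$, and Lemma 3 gives $\kappa_i\le12(\omega D)^3\cdot\omega^2\cdot\omega$. ∎

#### A.2.2 Proposition 1

Work on the same event, and let $C$ depend only on $\omega$. We take the tangent at the Yosida approximation $A_\mu=(A^{-1}+\mu I)^{-1}$, where $\mu>0$. It satisfies $A_\mu^{-2}\succeq\Sigma$ and $A-A_\mu\preceq\mu A^2$. Lemma 1, applied to $A_\mu$, therefore gives
$$0\le u^\top B^*u-\phi(u)\le\mu|M^{-1}B^*u|^2+2\delta\int_0^\infty\|A_\mu^2e^{-tA_\mu}Mu\|_1^2dt.$$
Rows $j$ and $k$ of $B^*$ have $\ell_1$ norm at most $2D$. So for $u=e_j\pm e_k$, the first term is at most $C\mu D^2$.

Let $P=(I+\mu H)^{-1}$. Diagonal dominance gives $\|(I+\mu H)z\|_\infty\ge\|z\|_\infty$ for all $z$, so $\|P\|_{1,\infty}\le1$. With $H_\mu=HP=(I-P)/\mu$,
$$MA_\mu^2e^{-tA_\mu}=\Sigma_XH_\mu^2e^{-tH_\mu}M^{-1}=B^*PH_\mu e^{-tH_\mu}M^{-1}.$$
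By Lemma 2, at $t=\mu x$ rows $j$ and $k$ of this matrix have $\ell_1$ norm at most
$$C\mu^{-1}\min\{D,\ Dx^{-1/2},\ (\mu x)^{-1}\}.$$
Splitting at $x=1$ and at $x_0=e+(D\mu)^{-2}$ bounds the integral by $CD^2\mu^{-1}\log x_0$.

Take $\mu^2=\delta\log(e+1/(D^2\delta))$. Then $\mu^2\ge\delta$, so $\delta\log x_0\le\mu^2$, and both terms are at most $CD^2\mu$. Polarization finishes the proof. ∎

#### A.2.3 Theorem 2

By the spectral theorem and two beta integrals,
$$\frac1\pi\int_0^\infty L_t^2\,t^{-1/2}dt=\tfrac12A,\qquad\frac1\pi\int_0^\infty L_t^2\,t^{1/2}dt=\tfrac12A^{-1}.$$
Apply Minkowski's integral inequality to (4), then Lemma 5 with $x=Me_j$ and $y=Me_k$, and then Cauchy–Schwarz in $t$. This gives
$$\|\mathbf 1_{\mathcal E}(\widehat B-B^*)_{jk}\|_{L^q}\le C\sqrt{B^*_{jj}B^*_{kk}\log p/n}.$$
With $x=M^{-1}e_j$, $y=M^{-1}e_k$ and the second integral, the same bound holds with $\Psi$ in place of $B$.

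Let $C_1=eC$. By Markov's inequality, each of these at most $4p^2$ errors (over both networks) exceeds $e$ times its bound with probability at most $e^{-q}$. For large $C_0$, the total failure probability is at most $4e^{-4}p^{2-\eta}+2e^{-cn}\le p^{2-\eta}$, and $\rho_n\le1/2$.

On the remaining event, (c) holds, and Cauchy–Schwarz gives $|\check\Delta_{jk}-\Delta^*_{jk}|\le\rho_n\sqrt{D_jD_k}$. Also $\widehat D_j/D_j\in[1/2,3/2]$, so $\tau_{jk}/\sqrt{D_jD_k}\in[\rho_n,3\rho_n]$. Thresholding gives (a) and (b). ∎

### A.3 Proof of Theorem 3

We use the standard second-moment method for mixtures. Hiding the neighbors of a node is an idea used for precision matrices in [14], and related constructions for the noise level in regression appear in [15, 16]. Here the hidden structure must be common to both networks, so that it cancels from $\Delta^*$. Auxiliary symbols in this section are local to it.

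Split the nodes into $r=\lfloor p/4\rfloor$ pairs and $q=p-2r\ge p/2$ *outer* nodes. For $a\le r$, put
$$f_a=\frac{e_{2a-1}-e_{2a}}{\sqrt2},\qquad g_a=\frac{e_{2a-1}+e_{2a}}{\sqrt2}.$$
The null instance is $B_1^*=B_2^*=B_0:=I+2\sum_af_af_a^\top$, with $\Sigma_{X_i}=\operatorname{diag}(I_{2r},w_iI_q)$. Under the null, $Z_i=M_i^{-1}B_0Y_i$ is standard Gaussian.

Suppose a random alternative gives $Z_i$ the covariance $I+E_i$, with $\|E_i\|_{op}<1$. A Gaussian integral shows that the $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\prod_{i=1}^2\det(I-E_iE_i')^{-n/2}, \tag{16}$$
where primes denote an independent draw. If $\chi^2<1/4$, the total variation distance is below $1/4$, so the two error probabilities of any test sum to more than $3/4$. It therefore suffices to prove $\chi^2<1/4$ for large $p$.

**Part (a).** Take $w_i=1$, $B_1^*=B_0$ and $B_2^*=B_0+\gamma f_af_a^\top$, with $a$ uniform and $\gamma^2=\frac14\min\{1,\log p/n\}$. These are Laplacians with $B_i^*\succeq I$, and the changed entries have magnitude $\gamma/2$. Here $E_1=0$ and $E_2=hf_af_a^\top$, where $|h|=1-9/(3+\gamma)^2\le\gamma$. By (16),
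$$\chi^2\le e^{n\gamma^2}/r\le p^{1/4}/r\to0.$$

**A common construction for (b)–(d).** Let $g=g_a$, let $u$ be a unit vector supported on the outer nodes, and let $\gamma,L>0$. With $k_i=\sqrt{1+w_i\gamma^2}$, define
$$B_i^*=B_0-gg^\top-uu^\top+k_igg^\top+L(u-\gamma g)(u-\gamma g)^\top\succ0.$$
Then $\Delta^*=(k_2-k_1)gg^\top$, whose four nonzero entries equal $(k_2-k_1)/2$.

Write $\xi=M_i^{-1}X_i$. The vector $Z_i$ agrees with $\xi$ on the orthogonal complement of $\{g,u\}$. Solving the balance equation in the remaining plane gives
$$g^\top Z_i=\frac{g^\top\xi+\gamma\sqrt{w_i}\,u^\top\xi}{k_i},\qquad u^\top Z_i=\frac{u^\top\xi}L+\frac{\gamma}{\sqrt{w_i}}\,g^\top Z_i. \tag{17}$$
The first variable has variance one. Hence $E_i=c_i(gu^\top+ug^\top)+h_iuu^\top$, where
$$c_i=\frac{\gamma\sqrt{w_i}}{k_iL}+\frac\gamma{\sqrt{w_i}},\qquad h_i=\frac1{L^2}-1+\frac{2\gamma^2}{k_iL}+\frac{\gamma^2}{w_i}.$$
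Put $\iota=\mathbf 1\{a=a'\}$ and $\rho=u^\top u'$. Reducing to a $2\times2$ determinant gives
$$\det(I-E_iE_i')=(1-c_i^2\iota\rho)^2-h_i^2\rho^2. \tag{18}$$

We may also *rescale by $\lambda>0$*. With $\Lambda=\operatorname{diag}(I_{2r},\lambda I_q)$, replace $(B_i^*,\Sigma_{X_i})$ by $(\Lambda B_i^*\Lambda,\Lambda\Sigma_{X_i}\Lambda)$ throughout the family. This maps $Y_i$ to $\Lambda^{-1}Y_i$, and changes neither $\Delta^*$ nor $\chi^2$.

**Part (c).** Take $L=1$, $w_i=i$, $m=\lfloor\frac12\sqrt{q\log p}\rfloor$ and $\gamma^2=\frac1{20}\min\{1,m/n\}$. Choose $a$ uniformly. Independently, let $u$ be the normalized indicator of a uniform set of $m$ outer nodes. The changed entries are at least $\gamma^2/6$, which has the required order.

We have $c_i^2\le\frac92\gamma^2$ and $0\le h_i\le3\gamma^2$, so $\|E_i\|_{op}<1$. Write $\rho=J/m$, where $J$ is the overlap of the two random sets. The determinant (18) is at least $1-\gamma^2(9\iota\rho+\rho^2)\ge1/2$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, the product in (16) is at most
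$$\exp(0.9\,\iota J+0.1\,J^2/m).$$

Exponential moments of a hypergeometric variable are at most those of the corresponding binomial [17, Theorem 4]. Thus $\mathbb Ee^{xJ}\le\exp((e^x-1)m^2/q)$, which gives $\mathbb Ee^J\le\sqrt p$ and $\mathbb Ee^{2J}\le p^2$. The event $\iota=1$ has probability $1/r$ and is independent of $J$. When $\iota=0$, split according to whether $J\le m^{1/3}$. We obtain
$$1+\chi^2\le\frac{\sqrt p}r+e^{m^{-1/3}}+p^2e^{-m^{1/3}}\longrightarrow1,$$
uniformly in $n$.

It remains to check the structural claims. The off-diagonal entries of $B_i^*$ are nonpositive by inspection. In the plane of $g$ and $u$, the matrix is $\begin{pmatrix}k_i+\gamma^2&-\gamma\\-\gamma&1\end{pmatrix}$, and its other eigenvalues are $1$ and $3$. So its spectrum lies in $[1/2,3]$.

Let $T$ be the changed pair, so that $S=T\times T$. From $B_i^*\Psi_i^*=I$ we get $(\Psi_i^*)_{\cdot,T}=U(\Psi_i^*)_{T,T}$, with the same $p\times2$ matrix $U$ for both networks. Its rows in $T$ form the identity. Its other rows are those of $\gamma ug_T^\top$, and have $\ell_1$ norm at most $\sqrt2\gamma\le1/2$. Consequently $\Gamma^*_{\cdot,S}(\Gamma^*_{S,S})^{-1}=U\otimes U$, which gives (1) with $\alpha=1/2$. The $4\times4$ matrix $\Gamma^*_{S,S}$ satisfies $\Gamma^*_{S,S}\succeq I/9$, so $\kappa_\Gamma\le18$.

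**Part (b).** Rescale the family of part (c) by $\lambda=\gamma\sqrt{2/m}$. The rows in $T$ then sum to $k_i>0$, and the rows in the support of $u$ sum to zero. All other row sums are positive. So every matrix is a Laplacian, with diagonal entries at most $3$.

**Part (d).** Take $a=1$, $\gamma=1/p$, $L=p$, $w_1=1$ and $w_2=p^2$. Let $u$ be uniform on the unit sphere of the outer coordinates. For large $p$, the changed entries equal $(\sqrt2-\sqrt{1+p^{-2}})/2\ge1/5$. After rescaling by $\lambda=p^{-1/2}$, all diagonal entries are at most $3$.

By (17) and positive definiteness, $c_i^2<1+h_i\le4\gamma^2$. Thus $\|E_i\|_{op}<1$ and $z_i:=c_i^2-h_i\in(0,1)$. The determinant (18) factors as
$$(1-z_i\rho)(1+z_i\rho-2c_i^2\rho)\ge(1-z_i^2\rho^2)(1-2c_i^2)\ge(1-\rho^2)(1-8/p^2).$$
The variable $1-\rho^2$ has the $\operatorname{Beta}(\frac{q-1}2,\frac12)$ distribution. For $n\le p/30$ and large $p$, it follows that
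$$1+\chi^2\le\Big(1-\frac8{p^2}\Big)^{-n}\prod_{j=1}^n\Big(1+\frac1{q-1-2j}\Big)\le(1+o(1))\,e^{1/12}<\frac54.\qquad∎$$
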